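# On Deciding Whether a Semialgebraic Quasiconvex Function Is Convexifiable

Claude

*Autonomous unpublished manuscript*

**Abstract** Can an algorithm tell whether a function $f$ has an increasing continuous rescaling $k\circ f$ which is convex, and can it produce $k$? For proper lower semicontinuous semialgebraic functions, smooth or not, the answer is yes, in polynomial time when the dimension is fixed. The least convex rescaling is given by two quadratures, and some admissible $k$ is the exponential of a semialgebraic function. For such functions whose supremum on the domain is attained or infinite, the decision problem is $\forall\mathbb R$-complete. It is already $\forall\mathbb R$-hard for the ratio of a convex polynomial to a positive affine function on a box. Under Schanuel's conjecture, decidability extends to formulas with exponentials and logarithms. In contrast, there is a computable $C^\infty$ function which is convexifiable, but by no computable $k$.

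**Keywords** Convexifiability, Least Convexity, Fractional Programming, O-minimal Structures, Theory of the Reals

**Mathematics Subject Classification** 26B25 · 14P10 · 68Q17 · 91B16

## 1 Introduction.

Changing the scale on which the values of a function are read leaves its level sets untouched. It preserves quasiconvexity, but it can create or destroy convexity. De Finetti [10] and Fenchel [13] asked which quasiconvex functions become convex on a suitable scale. In consumer theory, this is the question of whether a convex preference has a concave utility. Debreu [9] proved that a least concave utility then exists.

Several characterizations are known. For twice differentiable functions and scalings, Fenchel reduced the problem to an inequality $k''\ge\rho k'$, where $\rho(t)$ is a supremum over the level $f=t$. See [3] for this theory and for the quadratic case, and [17] for a recent use. Kannai [14] gave conditions involving one, two or three points, together with constructions of least concave utilities. Crouzeix [7,8] worked with the support functions of the level sets, and Connell and Rasmusen [6] with slopes along lines.

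The general criteria involve an unknown function, an integral or a limit over partitions, and they do not provide a terminating test. Sampling levels does not provide one either: finitely many compact convex sets, each interior to the next, are always level sets of a convex function [8, Corollary 5.1]. Tarski's theorem decides convexity and quasiconvexity of a semialgebraic function, but the definition of convexifiability quantifies over all scaling functions. Indeed, the ratio $x_2/x_1$, whose local nonconvexifiability is established in [8], becomes convexifiable on a rectangle when $x_2^2$ is added, and we shall see that no semialgebraic scaling achieves this.

In this paper we give algorithmic answers to the two questions with which [8] opens, those of the existence and the construction of $k$. Let $f$ be proper, lower semicontinuous and semialgebraic.

* Convexifiability of $f$ is decidable, in polynomial time in fixed dimension, and the algorithm builds the least convex rescaling (Theorems 4.1 and 5.1).
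* If $f$ is convexifiable, one may take $k=e^\sigma$ with $\sigma$ semialgebraic (Theorem 5.2).
* When the supremum of $f$ on its domain is attained or infinite, the problem is complete for $\forall\mathbb R$, the class in which the convexity test lies by definition (Theorem 7.1). Thus the quantifier over all functions $k$ can be removed at polynomial cost.

We end with a conditional extension to exponentials and logarithms, and with the impossibility of both deciding and building for general computable smooth functions.

The equation $k''=\rho k'$ is Fenchel's. The comparisons of Section 3 are classical in substance [14,18]. What we add is their reduction, without smoothness assumptions, to finitely many algebraic tests, and then to a certificate made of at most three segments. NP-hardness of convexifiability follows from [2], since a quasiconvex quartic form is convex. For the same reason, that result says nothing about functions already known to be quasiconvex, which our hardness theorem covers.

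## 2 Notation.

Throughout, $f:\mathbb R^n\to\mathbb R\cup\{+\infty\}$ is proper and lower semicontinuous (lsc), and $C=\operatorname{dom}f$. The smallest interval containing $f(C)$ is $I$, with ends $\alpha\le\beta$. If $\alpha=\beta$, the only question is the convexity of $C$, so we assume $\alpha<\beta$.

A **scaling function** is a continuous, strictly increasing $k:I\to\mathbb R$, extended by $k(+\infty)=+\infty$. It is a **convexifier** if $k\circ f$ is convex, and $f$ is **convexifiable** if it has one. A convexifier $k_*$ is **least** if $k\circ k_*^{-1}$ is convex for every convexifier $k$. One-sided limits are written $u(t\pm)$, and
$$A_u=u''/u'.$$

**Definable** refers to a fixed o-minimal expansion of the real field [11]. The main example is the class of semialgebraic sets and functions. First-order constructions preserve definability. A definable subset of $\mathbb R$ is a finite union of points and intervals. A definable function of one variable is piecewise $C^2$ and monotone, so it has one-sided limits in $[-\infty,+\infty]$. A semialgebraic function has, on each side of a point and at infinity, a convergent Puiseux expansion, which may be differentiated term by term.

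As an **input**, a semialgebraic $f$ is given by a quantifier-free formula for its graph over $C$. The polynomials have integer coefficients and are written as sums of monomials. The size $L$ bounds the length of the formula, the degrees and $n$. We use the following results [4,19] on formulas of size $L$ with $v$ variables and a bounded number of quantifier blocks.

**(R1)** An equivalent quantifier-free formula, and an algebraic point satisfying it if there is one, can be computed in time $L^{(v+1)^{O(1)}}$. The same bound applies to the degrees and bit sizes of the output.

**(R2)** When $v$ is bounded, a sentence with arbitrary real coefficients can be decided with $L^{O(1)}$ arithmetic operations and comparisons.

The class $\exists\mathbb R$ consists of the problems reducible in polynomial time to the truth of an existential sentence over the reals, and $\forall\mathbb R$ consists of their complements. A problem belongs to $\exists\mathbb R$ when its positive instances are those having a real certificate which can be checked with polynomially many arithmetic operations and comparisons [12].

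## 3 What the Segments See.

Put $f_{xy}(s)=f(x+s(y-x))$ for $s\in[0,1]$. A finite lsc convex function on a closed segment is continuous. Hence a convexifiable $f$ satisfies the following condition.

**(C1)** The set $C$ is convex. For $x,y\in C$, the function $f_{xy}$ is continuous, and it is strictly decreasing, then constant, then strictly increasing. Any of the three parts may be absent.

When $f_{xy}$ is finite, continuous and strictly increasing, we call its inverse
$$h:J_h=(f(x),f(y))\longrightarrow(0,1)$$
a **branch**. It passes **through** the levels in $J_h$. Under (C1), we have $f(C)=I$, and for any $a<b$ in $I$ there is a branch with $J_h=(a,b)$.

**Lemma 3.1** *Under (C1), a scaling function $k$ is a convexifier if and only if $k\circ h^{-1}$ is convex for every branch $h$.*

*Proof* Necessity is clear. Conversely, each $k\circ f_{xy}$ is continuous and consists of a convex decreasing part, a constant part and a convex increasing part. Such a function is convex. □

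A level $t$ is **regular** for $h$ if $h$ is $C^2$ near $t$ and $h'(t)>0$. Define
$$\rho(t)=\sup\{A_h(t):\ t\text{ is regular for the branch }h\}\in[-\infty,+\infty].$$
In terms of derivatives along the segment, $A_h=-f''/(f')^2$.

Now let $f$ be definable. Then $\rho$ is definable, and each branch has only finitely many irregular levels. Call $t$ a **corner level** if $h'(t+)>h'(t-)$ for some branch $h$ through $t$.

Given a convexifier $k$, let $w_h(t)$ be the right derivative of $k\circ h^{-1}$ at $h(t)$. This function is finite, positive and nondecreasing on $J_h$. At the regular levels of $h$, the right derivative of $k$ exists and equals
$$k'=w_h\,h'. \tag{1}$$

**Lemma 3.2** *Let $f$ be definable and let $k$ be a convexifier.*

*a) Almost every $t\in(\alpha,\beta)$ is not a corner level and satisfies $\rho(t)\le k''(t)/k'(t)<+\infty$.*

*b) For every branch $g$ and all $a<b$ in $J_g$,*
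$$0\le\int_a^b(\rho-A_g)\,dt\le\log\frac{w_g(b)}{w_g(a)}. \tag{2}$$

*c) For any two branches $g,h$ through $\tau$,*
$$0<\frac{h'}{g'}(\tau+)\le\frac{w_g(\tau+)}{w_g(\tau-)}\;\frac{h'}{g'}(\tau-)<+\infty. \tag{3}$$

*Proof* a) Countably many branches cover $(\alpha,\beta)$. By (1), for almost every $t$ the function $k'$ is defined and positive near $t$, and differentiable at $t$. Fix such a $t$ and any branch $h$ through it. Since $k'/h'$ is nondecreasing, $h'(t+)\le h'(t-)$. For the same reason, $A_h(t)\le k''(t)/k'(t)$ if $t$ is regular for $h$.

b) By a) and (1), $(\log w_g)'\ge\rho-A_g\ge0$ almost everywhere. The increment of a nondecreasing function is at least the integral of its derivative.

c) Near $\tau$, except possibly at $\tau$, we have $h'/g'=w_g/w_h$, and $w_h$ is nondecreasing. □

## 4 Finitely Many Levels Decide.

Let $S\subseteq(\alpha,\beta)$ consist of the corner levels and of the levels having no neighborhood on which $\rho$ is finite and continuous.

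**Theorem 4.1** *A proper lsc definable function $f$ is convexifiable if and only if it satisfies (C1) and the following conditions.*

**(C2)** *There are only finitely many corner levels and finitely many levels where $\rho=+\infty$.*

**(C3)** *For every branch $g$ and every $\tau\in J_g$, the function $\rho-A_g$ is integrable near $\tau$.*

**(C4)** *For every branch $g$ and every $\tau\in J_g$, there is a finite $M\ge1$ such that*
$$\frac{h'}{g'}(\tau+)\le M\,\frac{h'}{g'}(\tau-)\qquad\text{for all branches $h$ through }\tau .$$

**(C5)** *If $\beta\in I$, then $\exp\big(\int^t\rho\big)$ is integrable near $\beta$.*

*Under (C1) and (C2), the set $S$ is finite. It is then enough to check (C3) and (C4) at the points of $S$, for a single branch $g$ with $S\subseteq J_g$.*

*When the conditions hold, let $M_\tau$ be the least constant in (C4) for this branch. A least convexifier is given by any continuous, strictly increasing solution of*
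$$k_*''=\rho\,k_*'\ \text{ on }(\alpha,\beta)\setminus S,\qquad 
\frac{k_*'}{g'}(\tau+)=M_\tau\frac{k_*'}{g'}(\tau-)\ \text{ for }\tau\in S. \tag{4}$$

*Proof* We have seen that (C1) is necessary. The two sets in (C2) are definable, and they are null for a convexifiable $f$ by Lemma 3.2. Hence they are finite. The necessity of (C3) and (C4) follows from (2) and (3).

a) *Construction.* Assume (C1) and (C2). The definable set $\{\rho=-\infty\}$ contains no interval, so $S$ is finite. Choose $g$ with $S\subseteq J_g$, and assume (C3) and (C4) for $g$ at the points of $S$.

On each component of $(\alpha,\beta)\setminus S$, take $k_*'=c\exp\int\rho$ with $c>0$. On both sides of $\tau\in S$,
$$\big(\log(k_*'/g')\big)'=\rho-A_g.$$
So $k_*'/g'$ has finite positive one-sided limits at $\tau$. In particular $k_*'$ is integrable near $\tau$. Choose the constants $c$ successively so that (4) holds, and integrate. This defines $k_*$ on $(\alpha,\beta)$, uniquely up to an increasing affine map.

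b) *Convexity.* Let $h$ be any branch. We claim that $h'/k_*'$, which is defined off a finite set, is nonincreasing. At regular levels of $h$ outside $S$, its logarithmic derivative is $A_h-\rho\le0$. At an irregular level outside $S$, its right limit does not exceed its left limit, because this is not a corner level. At $\tau\in S$, the same inequality follows from (C4) and (4). This proves the claim, so $k_*\circ h^{-1}$ is convex.

If $\alpha\in I$, take a branch with $J_h=(\alpha,b)$. The convex function $k_*\circ h^{-1}$ is bounded below on $(0,1)$, so $k_*$ extends continuously to $\alpha$. If $\beta\in I$, then $k_*$ extends continuously to $\beta$ exactly when (C5) holds. Thus, under (C5), Lemma 3.1 shows that $k_*$ is a convexifier.

c) *Minimality.* Let $k$ be any convexifier. Near $t\notin S$, apply (2) to a branch which is regular at $t$. It shows that $k'/k_*'$ is nondecreasing there. At $\tau\in S$, inequality (3) gives $M_\tau\le w_g(\tau+)/w_g(\tau-)$, so $k'/k_*'$ does not jump downwards. Therefore $k\circ k_*^{-1}$ is convex.

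This also gives $k_*'\le c\,k'$ near $\beta$, for some constant $c$. If $\beta\in I$, then $k$ is bounded near $\beta$, and so is $k_*$. Hence (C5) is necessary. □

The Pfaffian closure of an o-minimal structure is o-minimal, contains the exponential, and is closed under antiderivatives of continuous functions of one variable [20]. So the least convex function $k_*\circ f$ is again definable in an o-minimal structure.

## 5 The Semialgebraic Case.

### 5.1 The Algorithm.

Let $f$ be semialgebraic. On each side of $\tau$, a branch satisfies $|g(t)-g(\tau)|\sim c|t-\tau|^q$ for some rational $q>0$. Therefore
$$(t-\tau)A_g(t)\longrightarrow q-1. \tag{5}$$
This also holds at the ends of $J_g$.

Under (C1) and (C2), Puiseux expansions turn (C3) and (C5) into

**(C3′)** $\displaystyle\lim_{t\to\tau}|t-\tau|\,(\rho(t)-A_g(t))=0$ for every branch $g$ and every $\tau\in J_g$,

**(C5′)** $\displaystyle\lim_{t\uparrow\beta}(\beta-t)\rho(t)<1$ if $\beta\in I$.

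Indeed, a Puiseux series is integrable at $\tau$ exactly when its leading exponent exceeds $-1$. If the limit $\ell$ in (C5′) is finite, then $\rho-\ell/(\beta-t)$ is integrable, so $\exp\int\rho$ has the order of $(\beta-t)^{-\ell}$. Infinite limits are handled by comparison.

**Theorem 5.1** *Convexifiability of a proper lsc semialgebraic function can be decided in time $L^{(n+1)^{O(1)}}$, which is polynomial for fixed $n$. When the answer is positive, the data $S,\rho,g,M_\tau$ which determine the least convexifier through (4) can be computed within the same bound.*

*Moreover, in a semialgebraic family of proper lsc functions, the parameters of the convexifiable members form a semialgebraic set.*

*Proof* Derivatives, limits and suprema have first-order definitions. A semialgebraic subset of $\mathbb R$ is finite exactly when it contains no interval. Thus the conjunction of (C1), (C2), (C3′), (C4) and (C5′) is one fixed first-order statement about the graph of $f$. It has a bounded number of quantifier blocks and $O(n)$ variables. Apply (R1) to it, and then to the definitions of $S$, $\rho$, a branch covering $S$, and $M_\tau$. For a family, leave the parameters free and eliminate the quantifiers. □

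For instance, among the polynomials of degree at most $d$ on $\mathbb R^n$, the convexifiable ones are described by a finite Boolean combination of polynomial inequalities in the coefficients.

### 5.2 One Exponential Is Enough.

**Theorem 5.2** *A convexifiable proper lsc semialgebraic function has a convexifier $e^\sigma$ with $\sigma$ semialgebraic. Here $\sigma(\alpha)=-\infty$ is allowed, with $e^{-\infty}=0$.*

*Proof* It suffices to obtain a scaling function $e^\sigma$ for which $(e^\sigma)'/k_*'$ is nondecreasing. On smooth pieces, this means
$$A_\sigma+\sigma'\ge\rho. \tag{6}$$
We first solve (6) on each of finitely many intervals.

1. Near $\tau\in S$, on either side, put $u=g-g(\tau)$ and $\sigma=u+|u|^{1+\gamma}$. With $q$ as in (5), $A_\sigma-A_g$ is positive and has the order of $|t-\tau|^{q\gamma-1}$. By (C3′), $\rho-A_g=O(|t-\tau|^{\theta-1})$ for some $\theta>0$. Take $\gamma$ rational with $0<q\gamma<\theta$.
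2. Near $\beta$, if $\beta\in I$, take $\sigma=-(\beta-t)^\gamma$. Then $A_\sigma=(1-\gamma)/(\beta-t)$, and (C5′) gives (6) for small rational $\gamma>0$.
3. Near the other ends, $\rho$ grows at most like a power. At $\alpha$, take $-(t-\alpha)^{-N}$ or $-(-t)^N$, according as $\alpha$ is finite or not. At $\beta\notin I$, take likewise $(\beta-t)^{-N}$ or $t^N$. A large integer $N$ gives (6).
4. On the remaining compact intervals, $\rho$ is bounded. Take $\sigma=Nt$ with $N$ large.

At every interior division point, $\sigma'/k_*'$ has finite positive one-sided limits. Inequality (6) survives the replacement of $\sigma$ by $c\sigma+c'$ with $c\ge1$. Going from left to right, choose these constants so that $\sigma$ is continuous and $\sigma'/k_*'$ jumps upwards. □

## 6 The Ratio Again, and Another Example.

a) *The exponential is needed.* Consider
$$f(x,y)=\frac yx+y^2\qquad\text{on }[1,2]\times[0,1].$$
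Along a line with $y'=w$, at a point where $y>0$, differentiation gives
$$f''=\frac{2x}{y}(f')^2-\Big(\frac2y+8x\Big)wf'+(6+8xy)w^2 .$$
The pair $(f',w)$ determines the direction of the line. Hence $f'=0$ implies $f''>0$. Since $f$ is constant on $y=0$, condition (C1) holds, and all branches are regular throughout. Maximizing over directions gives
$$\sup\frac{-f''}{(f')^2}=\frac{1-4xy}{y^2(6+8xy)}.$$
So $\rho$ is bounded above away from $t=0$, and $f$ is convexifiable by Theorem 4.1.

However, $\rho(t)\sim1/(6t^2)$ as $t\downarrow0$. Every convexifier has $k'\le c\,k_*'$ near $0$, whence
$$k(t)-k(0)=O\big(e^{-1/(7t)}\big).$$
No strictly increasing semialgebraic function is so flat.

b) *One level can decide.* Suppose that $t=f(x,y)$ is defined by $y=\varphi(x,t)$, where $\varphi$ is smooth, $\varphi_t>0$ and $\varphi_{xx}\le0$. Then $f$ is quasiconvex. Differentiating twice along a line gives
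$$-\frac{f''}{(f')^2}=\frac{\varphi_{xx}\lambda^2+2\varphi_{xt}\lambda+\varphi_{tt}}{\varphi_t},\qquad\lambda=\frac{x'}{f'}. \tag{7}$$
At an interior point of the domain, $\lambda$ takes every real value.

On a small closed disc about the origin, take
$$\varphi(x,t)=t-\int_0^x(x-v)\big((v^3-t)^2+v^{2N}\big)\,dv,\qquad N\in\{5,6\}.$$
The function $f$ is analytic, semialgebraic and without critical points. Its level curves are strictly convex, so (C1) holds and all branches are regular. By (7), the growth of $\rho$ is that of
$$\sup_x\frac{(x^4/2-2tx)^2}{(x^3-t)^2+x^{2N}}.$$
The quotient is bounded where $|x^3-t|\ge|x|^3/2$. Elsewhere $|t|$ has the order of $|x|^3$ and the quotient is $O(|x|^{8-2N})$, an order which is reached at $x^3=t$. Thus $\rho(t)$ has the order of $|t|^{(8-2N)/3}$ near $0$.

For $N=6$, condition (C3) fails and $f$ is not convexifiable. For $N=5$, $f$ is convexifiable, but it has no $C^2$ convexifier, by (1) and Lemma 3.2 a). So a test restricted to twice differentiable scalings gives the wrong answer even for analytic functions.

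## 7 What It Costs To Decide.

**Theorem 7.1** *For proper lsc semialgebraic functions whose supremum on their domain is attained or infinite, deciding convexifiability is $\forall\mathbb R$-complete. More precisely:*

*a) From an input describing such a function, one can compute in polynomial time a universal sentence over the reals which is true exactly when the function is convexifiable.*

*b) The problem is $\forall\mathbb R$-hard for ratios of a convex polynomial of degree at most six to a positive affine function on a box. All these functions are quasiconvex.*

### 7.1 Hardness.

It is $\exists\mathbb R$-complete to decide whether a system of equations $x_i=1$, $x_i+x_j=x_l$, $x_ix_j=1$ has a solution in $B=[1/2,2]^m$ [1]. Let $P$ be the sum of the squared residuals. Multiply it by a positive rational of polynomial size so that $\|\nabla P\|\le1$ and $\|\nabla^2P\|\le1$ on $B$. On $B\times[-1,1]^2$, put
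$$G(x,y)=\|x\|^2+y^2P(x)+y^4,\qquad f(x,y,z)=\frac{z+G(x,y)}{2+y}.$$
Along a line with direction $(u,v,w)$,
$$G''\ge\|u\|^2-4|yv|\,\|u\|+(12y^2+2P)v^2\ge2Pv^2,\qquad (2+y)f''=G''-2vf'.$$
In particular the numerator is convex and $f$ is quasiconvex.

If the system has no solution, let $p=\min_BP>0$. Then
$$(2+y)\Big(f''+\frac{(f')^2}{2p}\Big)\ge2pv^2-2vf'+\frac{(f')^2}{2p}\ge0,$$
so $e^{f/(2p)}$ is convex.

If $P(x_0)=0$, consider a point $(x_0,0,z)$ with $|z|<1$, and the direction $(0,1,w)$. There $f'=(w-f)/2$ and $f''=-f'$. Thus $-f''/(f')^2=1/f'$ is unbounded above as $w$ varies. It follows that $\rho=+\infty$ on an interval, and $f$ is not convexifiable. This proves b).

### 7.2 A Certificate Made of Three Segments.

The sentence used for Theorem 5.1 has several alternations of $n$-dimensional quantifiers. An existential certificate can bound $\rho$ from below by exhibiting a branch. It has no evident way of proving that a proposed level $\tau$ is exactly a singular level, and a nearby level can give a false reading of the limit in (C3′). We overcome this by testing at two scales, of which at most one can be misleading.

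Call $(\tau,g)$ an **$\varepsilon$-frame** if $g$ is a branch and, for some $b>\tau+\varepsilon$,
$$[\tau-3\varepsilon,b+\varepsilon]\subseteq J_g\cap[-1/\varepsilon,1/\varepsilon],\qquad g(b)-g(\tau+\varepsilon)\ge\varepsilon .$$
Any fixed pair with $\tau\in J_g$ is an $\varepsilon$-frame for all small $\varepsilon$.

If $k$ is a convexifier, comparison with chords gives
$$w_g(\tau-\varepsilon)\ge k(\tau-\varepsilon)-k(\tau-2\varepsilon),\qquad w_g(\tau+\varepsilon)\le\frac{k(b)-k(\tau+\varepsilon)}{\varepsilon}.$$
For the first inequality we used that $g$ takes values in $(0,1)$. All the levels involved lie in a compact subset of $(\alpha,\beta)$ depending only on $\varepsilon$. So there is a constant $B_\varepsilon$ such that
$$w_g(\tau+\varepsilon)/w_g(\tau-\varepsilon)\le B_\varepsilon\qquad\text{for all $\varepsilon$-frames}. \tag{8}$$

Consider the following statements about $\varepsilon,\delta>0$. Writing $A_h(t)$ includes the requirement that $t$ be regular for $h$.

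**(N1)** Some segment violates (C1).

**(N2)** There are two corner levels at distance $\delta$.

**(N3)** There are an $\varepsilon$-frame $(\tau,g)$ and a sign $\pm$ such that, for each $d\in\{\delta,\delta^3\}$, some branch $h$ satisfies
$$sd\,A_g(\tau\pm sd)+\varepsilon\le d\,A_h(\tau\pm d)\qquad\text{for all }s\in(0,1].$$

**(N4)** There are an $\varepsilon$-frame $(\tau,g)$ and a branch $h$ through $\tau$ with $\delta\,(h'/g')(\tau+)>(h'/g')(\tau-)$.

**(N5)** There is $\tau$ with $|\tau|\le1/\varepsilon$ such that $\tau$ and $\tau-\varepsilon$ are values of $f$ and, for each $d\in\{\delta,\delta^3\}$, some branch $h$ satisfies $d\,A_h(\tau-d)>1-\varepsilon$.

A statement holds **eventually** if, for every sufficiently small $\varepsilon$, it holds for all sufficiently small $\delta$. The threshold for $\delta$ may depend on $\varepsilon$.

**Lemma 7.2** *A function as in Theorem 7.1 is not convexifiable if and only if one of (N1)–(N5) holds eventually.*

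*Proof* a) Suppose that $f$ is not convexifiable, and consider the first of the conditions (C1)–(C5) which fails.

Failure of (C1) is (N1). If there are infinitely many corner levels, they contain an interval, which gives (N2).

If $\rho=+\infty$ on an interval, or if (C3′) fails, there are $g$, $\tau\in J_g$ and a side on which $|t-\tau|(\rho-A_g)$ has a limit in $(0,+\infty]$. On that side, $|t-\tau|A_g$ has a finite limit by (5). The definition of $\rho$ then gives (N3) eventually.

Failure of (C4) gives (N4). Failure of (C5′) gives (N5), with $\tau=\beta$.

b) Suppose that $f$ is convexifiable. Then (N1) is false, and (N2) is false for small $\delta$. By (3) and (8), (N4) is false for $\delta<1/B_\varepsilon$.

For $\tau_0\in I\setminus\{\alpha\}$, put
$$\ell^\pm(\tau_0)=\lim_{d\downarrow0}d\,\rho(\tau_0\pm d),$$
using only the minus sign at $\beta$. At interior levels, (C3′) and (5) show that these limits are finite and that $\ell^-<1$. If $\beta\in I$, then $\ell^-(\beta)<1$ by (C5′). Also $\ell^-(\beta)>-\infty$, because $\rho\ge A_g$ for a branch ending at $\beta$. The limits vanish outside $S\cup\{\beta\}$. Hence all the numbers $\ell^-$ are bounded by one constant $\bar\ell\in[0,1)$.

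*Claim.* Let $\tau_\nu\in I$ tend to $\tau_0\in I\setminus\{\alpha\}$, let $\delta_\nu\downarrow0$, and fix an allowed sign. Along a subsequence, and with either $d_\nu=\delta_\nu$ or $d_\nu=\delta_\nu^3$,
$$sd_\nu\,\rho(\tau_\nu\pm sd_\nu)\longrightarrow c\in\{0,\ell^\pm(\tau_0)\}, \tag{9}$$
uniformly for $s\in[\eta,1]$, for every $\eta>0$.

If $|\tau_\nu-\tau_0|\le\delta_\nu^2$ along a subsequence, take $d_\nu=\delta_\nu$. Then $\tau_\nu\pm sd_\nu-\tau_0=\pm sd_\nu(1+o(1))$, and the limit is $\ell^\pm(\tau_0)$. Otherwise take $d_\nu=\delta_\nu^3$. For large $\nu$, the points $\tau_\nu\pm sd_\nu$ are then at distance at least $\delta_\nu^2/2$ from $\tau_0$. Since $\rho(t)=O(1/|t-\tau_0|)$, the expression in (9) is $O(\delta_\nu)$. The claim is proved.

Fix $\varepsilon$ and suppose that (N3) holds for a sequence $\delta_\nu\downarrow0$, with frames $(\tau_\nu,g_\nu)$. We may assume that the sign is constant and that $\tau_\nu$ converges in $(\alpha,\beta)$. Use $A_h\le\rho$, and apply (9) at $s$ and at $1$. For every $\eta\in(0,1)$ and all large $\nu$, we get
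$$sd_\nu\,(\rho-A_{g_\nu})(\tau_\nu\pm sd_\nu)\ge\varepsilon/2\qquad(\eta\le s\le1).$$
Integrating and using (2) and (8) gives $\frac\varepsilon2\log\frac1\eta\le\log B_\varepsilon$. This is false for small $\eta$.

Finally, fix $\varepsilon<1-\bar\ell$ and suppose that (N5) holds for a sequence $\delta_\nu\downarrow0$. Since $\beta$ is attained or infinite, the levels $\tau_\nu$ stay in a compact subset of $I\setminus\{\alpha\}$. Relation (9) with $s=1$ gives $1-\varepsilon\le\bar\ell$, a contradiction. □

### 7.3 End of the Proof.

It remains to choose $\varepsilon$ and $\delta$. We use the known replacement of infinitesimals by doubly exponentially small numbers, see [5].

Each of (N1)–(N5) asserts the existence of at most three segments on which the restrictions of $f$ have a fixed first-order property. By (R1), the set of pairs $(\varepsilon,\delta)$ for which it holds is described by integer polynomials of degrees and bit sizes at most $2^{L^{O(1)}}$. We need only this bound, and not the polynomials themselves.

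Take $D=2^M$, with $M$ a sufficiently large polynomial in $L$. Then $D$ exceeds all these degrees, and $2^D$ exceeds the sum of the absolute values of the coefficients of each polynomial. Put
$$\varepsilon_*=2^{-D},\qquad\delta_*=2^{-D^2}.$$
At this point, the sign of each nonzero polynomial is that of its term in $\varepsilon^a\delta^b$ with $(b,a)$ lexicographically least. This is also its eventual sign. So each statement holds eventually if and only if it holds at $(\varepsilon_*,\delta_*)$.

A verifier receives the endpoints of the segments as its real certificate. It computes $\varepsilon_*$ and $\delta_*$ by $2M$ squarings. It then substitutes the segments into the input formula, which gives polynomials in two variables with real coefficients. The property to be checked now has a bounded number of variables, and (R2) decides it with polynomially many operations. By Lemma 7.2 and [12], nonconvexifiability reduces in polynomial time to an existential sentence. This proves a). □

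## 8 Beyond Semialgebraic Functions.

### 8.1 Exponentials and Logarithms.

The real exponential field $\mathbb R_{\exp}$ is o-minimal [21], and its theory is decidable if Schanuel's conjecture holds [16].

**Theorem 8.1** *For proper lsc functions given by parameter-free formulas of $\mathbb R_{\exp}$, convexifiability is decidable with an oracle for the theory of $\mathbb R_{\exp}$. In particular, it is decidable if Schanuel's conjecture holds.*

*Proof* Conditions (C1), (C2) and (C4) are sentences of the theory. Suppose that they hold. By definable choice, a search through formulas yields definitions of the points of $S$ and of a branch $g$ covering them.

Finitely many integrals remain to be tested. In (C3), use the positive integrand $1+\rho-A_g$. After the substitution $t=\tau\pm1/z$ or $t=\beta-1/z$, each integral has the form $\int^\infty v(z)\,dz$, where $v>0$ and $v'/v$ has a known definition in $\mathbb R_{\exp}$.

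A primitive $V$ of $v$ is definable in the Pfaffian closure of the real field. In that structure, every function is eventually bounded by an iterate of the exponential [15]. Let $l_N$ be the $N$-fold iterated logarithm.

If $V\to\infty$, this bound applied to $V^{-1}$ gives $V/l_N\to\infty$ for some $N$. By l'Hôpital's rule and eventual monotonicity, $v/l_N'$ increases to infinity. Hence
$$v'/v\ge A_{l_N}\qquad\text{for all large }z.$$
If $V$ is bounded, apply the same bound to the inverse of $1/(V(\infty)-V)$. We get $(V(\infty)-V)\,l_N\to0$ for some $N$. Then $v/(-1/l_N)'$ decreases to zero, and
$$v'/v\le A_{-1/l_N}\qquad\text{for all large }z.$$
Conversely, the first inequality forces divergence and the second forces convergence. Both are sentences of the theory. Testing them for $N=1,2,\dots$ therefore terminates with the right answer. □

### 8.2 A Convexifier Which Cannot Be Built.

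A function on a box is **computable** if an algorithm approximates it uniformly to any prescribed accuracy.

**Theorem 8.2** *There is a $C^\infty$ quasiconvex function on $[-1,1]\times[0,1]$, without critical points and computable with all its derivatives, which has a $C^1$ convexifier but no computable convexifier. Moreover, no algorithm decides convexifiability from a program for a computable $C^\infty$ quasiconvex function without critical points.*

*Proof* We define $t=f(x,y)$ by $y=t+\psi(x,t)$, where $\psi$ is a sum of blocks with disjoint supports. Put $t_j=1/4+2^{-j-1}$ and $T_j=[t_{j+1},t_j]$ for $j\ge0$.

a) *Blocks.* A block on $T_j$ is a function
$$\eta\,x\,\omega(t)-\eta^2x^2\chi(t)^2 .$$
Here $\eta>0$, and $\omega,\chi$ are smooth functions, computable with their derivatives and supported in the interior of $T_j$. We require $\chi=1$ on the support of $\omega$. On $T_j$, the terms of (7) containing $\lambda$ add up to
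$$-2\mu^2+2\mu(\omega'-4\eta x\chi'),\qquad\mu=\eta\chi\lambda .$$
Consequently $\rho\to(\omega')^2/2$ uniformly on $T_j$ as $\eta\to0$, at a computable rate. An arbitrarily small block can thus impose a prescribed amount of convexity on $k$.

b) *Construction.* Split the positive integers effectively into infinite sets $N_1,N_2,\dots$. Regard the $e$-th program as a candidate for a convexifier $k$, and let $m_j$ be the slope of the chord of $k$ over $T_j$. Run all programs in parallel. For each $e$, search for $j\in N_e$ and for approximations which certify
$$0<m_{j-1}<(1+2^{-e})\,m_{j+1}. \tag{10}$$
Arrange that at most one search succeeds at each stage $\nu=1,2,\dots$.

When the $e$-th search first succeeds, stop it and insert a block on $T_j$. Choose $\omega$ with $\int(\omega')^2/2=2^{1-e}$. Then choose $\eta$ so small that the block has $C^\nu$ norm at most $2^{-\nu-1}$, and that $|\rho-(\omega')^2/2|\le2^{-e}$ on $T_j$.

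The sum $\psi$ converges effectively in every $C^l$ norm. It is concave in $x$, vanishes for $t\notin(1/4,3/4)$, and satisfies $|\psi_t|\le1/2$. Hence $f$ is well defined, smooth, quasiconvex, without critical points, and computable with its derivatives.

c) *Existence of a convexifier.* The function $r=1+\sum(\omega')^2/2$, summed over the blocks, is integrable. It is smooth except at $1/4$, and it dominates $\rho$. Take $k'=\exp\int_0^tr$. Then $k\circ f$ is $C^1$, and its Hessian is positive semidefinite off the line $y=1/4$. So it is convex.

d) *No convexifier is computable.* Let $k$ be any convexifier. Since $f(0,y)=y$, the function $k$ is convex. For every branch, $k'/h'$ is nondecreasing near each regular level. Therefore $k''/k'\ge\rho$ almost everywhere.

Suppose that program $e$ computes $k$. The slopes $m_j$ tend to the positive right derivative of $k$ at $1/4$, so the $e$-th search succeeds for some $j$. The block inserted there gives
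$$\log\frac{m_{j-1}}{m_{j+1}}\ge\int_{T_j}\frac{k''}{k'}\,dt\ge2^{1-e}-2^{-e}=2^{-e}.$$
This contradicts (10).

e) *Undecidability.* Given a machine, let $\psi=0$ if it never halts. If it halts at step $\nu$, let $\psi=2^{-\nu}x\,\omega(t)$, where $\omega$ is a fixed nonzero computable bump supported in $(0,1)$, with $|\omega'|\le1/2$. A program for $f$ is obtained effectively from the machine.

In the first case $f$ is linear. In the second, (7) gives $\rho=+\infty$ on an interval, and the inequality $k''/k'\ge\rho$ of d) excludes every convexifier. Deciding convexifiability would therefore solve the halting problem. □

## 9 Conclusion

For proper lsc semialgebraic functions, the problem of de Finetti and Fenchel has an algorithmic solution. The least convex rescaling comes from one linear differential equation and finitely many matching conditions. When the supremum is attained or infinite, nonconvexifiability has a certificate made of three segments, and the decision problem is $\forall\mathbb R$-complete. For a finite supremum which is not attained, the problem is decidable, but we have not determined its exact complexity. Smoothness and computability alone are not enough, either to decide whether a convexifier exists or to build one when it does.
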